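# A CONDITIONAL QUADRATIC TIME LOWER BOUND FOR JUDGING TRIVIALITY IN A PRE-LEONTIEF MATRIX WITH THREE NONZERO COMPONENTS PER COLUMN

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama, Anazawa and Iwaki gave strongly polynomial algorithms that find Veinott's trivial rows and columns of an $m\times n$ pre-Leontief matrix with two nonzero components of opposite signs per column. We study how far such algorithms can be accelerated and extended when the components are bounded integers and time is measured on a word RAM. With two nonzero components, nearly linear expected time suffices. Our main result is that a third component makes the problem quadratically hard under the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$, no $O(m^{2-\varepsilon})$ time algorithm can then distinguish a Leontief matrix from one whose rows and columns are all trivial, even if $n\le 2m$ and all components lie in $\{0,\pm1,\pm2\}$. The same bound holds for exact feasibility and exact optimization. It concerns word operations, not unit-cost arithmetic on long numbers. Under SETH we also find a limit within the two-component class: the size of a smallest certificate of nontriviality cannot be approximated within any constant factor below 2 in $O((m+n)^{2-\varepsilon})$ time.

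**Keywords:** Linear programming, pre-Leontief and Leontief matrices, generalized flow, conditional lower bound

## 1. Introduction

This paper proves conditional lower bounds for the first step in solving an LP problem with a pre-Leontief coefficient matrix. A matrix $A\in\mathbb R^{m\times n}$ is *pre-Leontief* if no column has two positive components. Following Veinott [18], row $i$ is *trivial* if $(Ax)_i=0$ for every $x\ge0$ with $Ax\ge0$, and column $j$ is *trivial* if $x_j=0$ for every such $x$. These notions determine Veinott's partition of $A$. For $b\ge0$, they also determine the feasibility of
$$\mathbf P(A,b,c):\qquad \text{minimize } c^\top x\quad\text{subject to } Ax=b,\ x\ge0 .$$

Adler and Cosares [3] gave a strongly polynomial algorithm for such problems with at most two nonzero components per column. See Karczmarz [12] for more recent bounds on the dual systems. Nakayama, Anazawa and Iwaki [15] studied the partition itself under the following condition.

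**(A2)** Every column has one positive component, one negative component and no other nonzero component.

They found the trivial rows in $O(m^2n)$ operations and the trivial columns in $O(mn^2)$ operations. Their algorithms certify nontriviality by exhibiting a *fundamental subgraph* of a network with gains. We compare (A2) with the next case, in which a column may have a second negative component.

**(A3)** $A$ is pre-Leontief, every column has at most three nonzero components, all components lie in $\{0,\pm1,\pm2\}$, and $n\le2m$.

Our results are the following, where time is counted on a word RAM and $\varepsilon,\eta>0$ are arbitrary constants.

1. Assume SETH. Under (A3), no $O(m^{2-\varepsilon})$ time algorithm decides whether all rows and columns are nontrivial or all are trivial, given that one of these holds. Exact optimization is equally hard when the partition is known (Theorem 5.1).
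2. Under (A2), with integer components bounded by a constant, the whole partition can be found in nearly linear expected time (Theorem 5.2). This follows quickly from known results and is included for contrast.
3. Assume SETH. Under (A2), even with all gains equal to 2, no $O((m+n)^{2-\varepsilon})$ time algorithm approximates the size of a smallest certificate within a factor $2-\eta$ (Theorem 5.3).

The instances used in both lower bounds can be solved in quadratic time, so the exponent is tight for them. Both bounds hold for randomized algorithms and need only a hypothesis on branching programs that SETH implies. The first does not bound the number of arithmetic operations in the sense of [15]. It shows that the cost of long numbers cannot be avoided, although the data are tiny and the answer is one bit.

Earlier hardness results for these problems are of other kinds. Markov decision problems, which are Leontief programs, are P-complete [16], and their finite-horizon version with a binary horizon is EXPTIME-complete [5]. Kyng and Zhang [13] and Ding, Kyng and Zhang [9] reduce general linear systems and linear programs to structured ones. We know of no earlier superlinear lower bound from SETH for the feasibility of an explicitly given LP problem with bounded coefficients.

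The third result is essentially a bound for the shortest directed cycle. Lincoln, Vassilevska Williams and Williams [14] derived a quadratic bound for weighted sparse graphs from a weighted clique hypothesis, and the exponent $3/2$ for unweighted graphs from a hypothesis on Max-3-SAT. Dalirrooyfard and Vassilevska Williams [8] obtained the quadratic bound for factors below 2 by assuming that detecting $k$-cycles is hard. Here it is derived from SETH.

After the preliminaries in Section 2, the argument has three parts.

(i) Section 3 turns a satisfiability problem on $N$ variables into a question about paths in a graph of size about $2^{N/2}$. Consistency is forced by the convexity argument of Behrend [6]; related quadratic identities appear in [2, 19]. The graph is kept sparse by updating one coordinate at a time, in the spirit of Hesse [10].

(ii) Section 4.2 stores the answer in a middle digit of one long number. This adapts the device by which Potechin and Shallit [17] encode triangles in path lengths.

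(iii) Section 4.3 reads that digit using only minima and averages, the operations that a pre-Leontief matrix provides. The recursion is related to Yarotsky's approximation of the square function [20], but it may not subtract.

Section 5 proves the three theorems, and Section 6 concludes.

## 2. Preliminaries

We write $[q]:=\{0,\dots,q-1\}$. Matrices are given by lists of their nonzero components.

### 2.1. Leontief matrices

A pre-Leontief matrix $A$ is *Leontief* if $Ax>0$ for some $x\ge0$. By Ville's theorem of the alternative, this holds if and only if
$$y\ge0,\quad y^\top A\le0\quad\Longrightarrow\quad y=0. \tag{2.1}$$
The next fact is standard; compare [15, Proposition 2.4 and Corollary 3.2].

**Lemma 2.1.** *If $A$ is Leontief, then all its rows and columns are nontrivial, and $Ax=b,\ x\ge0$ is feasible for every $b\ge0$.*

*Proof.* A vector $x\ge0$ with $Ax>0$ can be perturbed to a positive one, which proves the first claim. A multiple of it satisfies $Ax\ge b$. Among all $x\ge 0$ with $Ax\ge b$, choose one that minimizes $\sum_jx_j$. If $(Ax)_i>b_i\ge0$, then $a_{ij}>0$ and $x_j>0$ for some $j$. A small decrease of $x_j$ decreases no other row, which contradicts minimality. Hence $Ax=b$. $\square$

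### 2.2. Networks with gains

Under (A2), rows are vertices and columns are edges. A column with $-\alpha_e<0$ in row $u$ and $\alpha_e\gamma_e>0$ in row $v$ is an edge $e=(u,v)$ with *gain* $\gamma_e$. A directed cycle is *flow-generating* if the product of its gains exceeds 1, and *unit-gain* if the product equals 1. Let $R$ be the set of vertices reachable from a flow-generating cycle. We use Propositions 4.1(A) and 4.2 of [15] in the following form.

**Lemma 2.2.** *Under (A2), row $v$ is nontrivial if and only if $v\in R$. Column $e=(u,v)$ is nontrivial if and only if $u\in R$ or $e$ lies on a unit-gain cycle.*

*Proof.* Flow around a flow-generating cycle and then along a path creates an excess at any chosen vertex of $R$. Part of that excess can be sent along any edge leaving the vertex. A unit-gain cycle carries a nonzero $x\ge0$ with $Ax=0$. This proves sufficiency.

Conversely, let $x\ge0$ and $Ax\ge0$. No edge leaves $R$. Consider the strong components $S$ outside $R$ in topological order, and assume inductively that no flow enters $S$. Since $S$ has no flow-generating cycle, there is $y>0$ on $S$ with $\gamma_ey_v\le y_u$ for each edge $e=(u,v)$ inside $S$. Then
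$$0\le\sum_{v\in S}y_v(Ax)_v=\sum_{e=(u,v)\text{ inside }S}(\gamma_ey_v-y_u)\alpha_ex_e-\sum_{e=(u,v)\text{ leaving }S}y_u\alpha_ex_e\le0 .$$
So $Ax$ vanishes on $S$, no flow leaves $S$, and every used edge inside $S$ satisfies $\gamma_ey_v=y_u$. The numbers $y_u\alpha_ex_e$ therefore form an ordinary circulation on $S$. Each used edge lies on a cycle of used edges, and that cycle is unit-gain. $\square$

### 2.3. The model and the hypothesis

Algorithms run on a RAM whose word length is logarithmic in the input size. In the lower bounds they may be randomized, with error probability at most $1/3$.

A *branching program* of length $K$ and width $W$ on $N$ Boolean variables consists of indices $\nu(1),\dots,\nu(K)\in\{1,\dots,N\}$ and relations $T_i^0,T_i^1\subseteq[W]\times[W]$ for $i=1,\dots,K$. It *accepts* $\xi\in\{0,1\}^N$ if there are $w_0,\dots,w_K\in[W]$ with
$$w_0=w_K=0,\qquad (w_{i-1},w_i)\in T_i^{\xi_{\nu(i)}}\quad(i=1,\dots,K).$$
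It is *satisfiable* if it accepts some $\xi$.

**Assumption 2.1.** For no $\delta>0$ can satisfiability of branching programs be decided by a randomized algorithm in $2^{(1-\delta)N}(N+K+W)^{O(1)}$ time.

Hypotheses of this type were introduced by Abboud et al. [1]. SETH [11], in its randomized form, states that for each $\delta>0$ there is a $k$ for which $k$-SAT has no $O(2^{(1-\delta)N})$ time algorithm.

SETH implies Assumption 2.1. Indeed, a $k$-CNF formula has $O(N^k)$ distinct clauses, and a program of width 2 can read their literals in order. Its state records whether the current clause is already satisfied. At the end of a clause it returns to state 0 if the clause is satisfied, and has no transition otherwise.

## 3. From Satisfiability to Paths

A *layered graph* of length $L$ has vertex layers $V_0,\dots,V_L$, and each edge goes from one layer to the next. Its end layers are numbered as $V_0=\{s_0,\dots,s_{p-1}\}$ and $V_L=\{t_0,\dots,t_{p-1}\}$, where $p\ge2$. Its *size* is the number of vertices plus the number of edges. A *return* is a path from $s_i$ to the vertex $t_i$ with the same index.

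Fix an integer $r\ge1$. By adding fewer than $2r$ unused variables, we may assume that $2r$ divides $N$. Put $q:=2^{N/(2r)}$ and split the variables into $r$ equal blocks. An assignment to block $k$ is a pair $(a_k,d_k)\in[q]^2$. Thus a full assignment is a pair $(a,d)$ of vectors in $[q]^r$.

A vertex will remember only about half of an assignment. The intended path visits $a,\ a+d,\ \dots,\ a+Kd$ and then goes back to $a$. Each edge changes one coordinate, and its two ends reveal one whole block.

**BuildGraph**

**(Output)** A layered graph $H$ of length $L:=(K+1)r$.

**(S1)** Each inner layer is a copy of the set of triples
$$(z,h,w)\in[(K+1)q]^r\times[Krq^2]\times[W].$$
The layers $V_0$ and $V_L$ consist of the triples $(z,0,0)$ with $z\in[q]^r$, numbered in the same order.

**(S2)** For $1\le i\le K+1$ and $1\le k\le r$, *step $(i,k)$* consists of the edges entering layer $(i-1)r+k$. For each vertex $(z,h,w)$ of the preceding layer and each *label* $\ell\in[q]$, create the following edges whenever their heads exist.

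- **(S2.1)** Suppose $i\le K$. The head is obtained by adding $\ell$ to $z_k$, adding $\ell^2$ to $h$, and replacing $w$ by a state $w'$.
  - If variable $\nu(i)$ is not in block $k$, take $w':=w$.
  - Otherwise require $z_k-(i-1)\ell\in[q]$. Let $\chi$ be the value of variable $\nu(i)$ in the block assignment $(z_k-(i-1)\ell,\ \ell)$, and take every $w'$ with $(w,w')\in T_i^\chi$.
- **(S2.2)** Suppose $i=K+1$. The head is obtained by subtracting $K\ell$ from $z_k$ and $K\ell^2$ from $h$.

**Theorem 3.1.** *The graph $H$ has a return if and only if the branching program is satisfiable. For fixed $r$, both its size and its construction time are at most $2^{(1+3/r)N/2}(N+K+W)^{O(1)}$.*

*Proof.* Suppose that $(a,d)$ is accepted through the states $w_0,\dots,w_K$. Start at $(a,0,0)$, use the label $d_k$ in every step $(i,k)$, and follow these states. Just before step $(i,k)$ we have $z_k=a_k+(i-1)d_k$, so (S2.1) decodes block $k$ correctly. After step $(K,r)$ the path is at $(a+Kd,\ K\sum_kd_k^2,\ 0)$. The last $r$ steps lead to $(a,0,0)$. All triples visited lie in the ranges of (S1), so this path is a return.

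Conversely, take a return from $(a,0,0)$. Let $\ell_{ik}$ be its label in step $(i,k)$ for $i\le K$, and let $d_k$ be its label in step $(K+1,k)$. Since $z$ and $h$ regain their initial values,
$$\sum_{i=1}^K\ell_{ik}=Kd_k\quad(k=1,\dots,r),\qquad \sum_{k=1}^r\sum_{i=1}^K\ell_{ik}^2=K\sum_{k=1}^rd_k^2 .$$
Consequently
$$\sum_{k=1}^r\sum_{i=1}^K(\ell_{ik}-d_k)^2=K\sum_kd_k^2-2K\sum_kd_k^2+K\sum_kd_k^2=0 .$$
Thus $\ell_{ik}=d_k$ for all $i$ and $k$, and every decoding of block $k$ gives the same pair $(a_k,d_k)$. The third components along the path show that $(a,d)$ is accepted.

Each layer has at most $((K+1)q)^r\cdot Krq^2\cdot W$ vertices, and each vertex has at most $qW$ outgoing edges. Since $q^{r+3}=2^{(1+3/r)N/2}$, the size bound follows. The edges can be listed directly within the same bound. $\square$

## 4. From Paths to Pre-Leontief Matrices

### 4.1. Averaging circuits

An *averaging circuit* $C$ is a sequence of nodes. It begins with the constants $\mathbf 0$ and $\mathbf 1$. Every later node is a *gate* $\operatorname{avg}(f,f')$ or $\min(f,f')$, where $f$ and $f'$ are earlier nodes and $\operatorname{avg}$ is the arithmetic mean. Each node $g$ has a value $\operatorname{val}(g)\in[0,1]$. One gate $o$ is the output, and $\operatorname{val}(C):=\operatorname{val}(o)$. The circuit is *linear* if it has no min gate.

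An avg gate has value zero exactly when both arguments do, and a min gate exactly when at least one does. Hence the gates of value zero can be found and replaced by $\mathbf 0$ in linear time. Suppose that this has been done and that $\operatorname{val}(C)>0$.

Introduce a row for $\mathbf 1$ and for each gate. Let $u_g$ be the unit vector of row $g$, and put $u_{\mathbf 0}:=0$. The *gate columns* are
$$2u_g-u_f-u_{f'}\quad\text{for } g=\operatorname{avg}(f,f'),\qquad u_g-u_f\ \text{ and }\ u_g-u_{f'}\quad\text{for } g=\min(f,f').$$
Let $A(C)$ consist of the gate columns and the *closing column* $u_{\mathbf 1}-2u_o$. Let $A'(C)$ consist of the column $u_{\mathbf 1}$ followed by the gate columns. Both matrices satisfy (A3).

**Proposition 4.1.** *Put $\omega:=\operatorname{val}(C)$.*

(i) *If $\omega<1/2$, then $A(C)$ is Leontief.*

(ii) *If $\omega>1/2$, then all rows and columns of $A(C)$ are trivial.*

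(iii) *$A'(C)$ is Leontief. If $c$ is the unit vector of its first column, then $\mathbf P(A'(C),u_o,c)$ has optimal value $\omega$. If $C$ is linear, then $A'(C)$ is square and triangular.*

*Proof.* Suppose that a real vector $y$ has nonpositive inner product with every gate column. Induction along the circuit gives
$$y_g\le\operatorname{val}(g)\,y_{\mathbf 1}\quad\text{for every gate } g. \tag{4.1}$$
The positive vector $y^*:=(\operatorname{val}(g))_g$ is one such vector.

(i) Let $y\ge0$ and $y^\top A(C)\le0$. The closing column and (4.1) give $y_{\mathbf 1}\le2y_o\le2\omega y_{\mathbf 1}$. Thus $y_{\mathbf 1}=0$, and $y=0$ by (4.1). This is condition (2.1).

(ii) We have $(y^*)^\top A(C)\le0$, with strict inequality in the closing column. Let $x\ge0$ and $A(C)x\ge0$. Then $(y^*)^\top A(C)x$ is both nonpositive and nonnegative. Therefore $A(C)x=0$, and $x$ vanishes on the closing column. If $x\ne0$, let $g$ be the last gate one of whose columns is used by $x$. No used column is negative in row $g$, so $(A(C)x)_g>0$, a contradiction. Hence $x=0$.

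(iii) If $y\ge0$ and $y^\top A'(C)\le0$, then $y_{\mathbf 1}=0$, and so $y=0$ by (4.1). Thus $A'(C)$ is Leontief. The dual problem maximizes $y_o$ subject to $y_{\mathbf 1}\le1$ and the gate inequalities. By (4.1) its value is at most $\omega$, and $y^*$ attains $\omega$. The last claim is immediate from the definition. $\square$

We will use four elementary constructions, identifying nodes with their values.

- **(C1)** From a node $f$, a chain of $k$ gates $\operatorname{avg}(\cdot,\mathbf 0)$ gives $2^{-1}f,\dots,2^{-k}f$.
- **(C2)** From $k\le2^\mu$ nodes, at most $k\mu$ gates give $2^{-\mu}$ times their sum. Use a binary tree of depth $\mu$ whose other leaves are $\mathbf 0$, and omit the zero subtrees.
- **(C3)** A binary fraction $0.\chi_1\cdots\chi_k$ is obtained with $k$ gates, because it equals $\operatorname{avg}(\chi_1,\,0.\chi_2\cdots\chi_k)$.
- **(C4)** Let $C$ be linear with value $\lambda$. A copy $C[f,f']$ of $C$, with $\mathbf 0,\mathbf 1$ replaced by nodes $f,f'$, has value $(1-\lambda)f+\lambda f'$. This holds because averages commute with affine maps.

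### 4.2. Storing the returns in one digit

Let $\|t\|$ denote the distance from a real number $t$ to the nearest integer.

**Lemma 4.1.** *Let $H$ be a layered graph of length $L\ge1$ and size $M$. In $O(ML\log M)$ time one can construct a linear circuit, with value $\lambda$, and positive integers $J,\beta=O(ML\log M)$ such that*
$$\|2^J\lambda\|\ge2^{-\beta}\ \text{ if $H$ has a return},\qquad \|2^J\lambda\|\le2^{-\beta-2}\ \text{ otherwise}.$$

*Proof.* Put $\mu:=\lceil\log_2M\rceil$, $\beta:=\mu(L+1)+2$ and $B:=2^\beta$. Let $\pi_{ij}$ be the number of paths from $s_i$ to $t_j$. Then
$$\sum_{i,j}\pi_{ij}\le M^{L+1}\le B/4. \tag{4.2}$$

Using one chain (C1), give $s_i$ a node of value $B^{-i}$. Proceeding layer by layer, use (C2) to give every other vertex a node equal to $2^{-\mu}$ times the sum over its predecessors. The node of $t_j$ then has the value
$$\tau_j=2^{-\mu L}\sum_i\pi_{ij}B^{-i}.$$
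Put $g_{-1}:=\mathbf 0$. For $j=0,\dots,p-1$, use (C1) and one more gate to form
$$g_j:=\operatorname{avg}(2^{1-\beta}g_{j-1},\ \tau_j)=g_{j-1}/B+\tau_j/2 .$$
The output is $g_{p-1}$. There are $O(p\beta+M\mu)=O(ML\log M)$ gates, and they are written down without computing their values. The output value is
$$\lambda=2^{-\mu L-1}B^{-(p-1)}\sum_{i,j}\pi_{ij}B^{\,j-i}.$$

Set $J:=\mu L+1+\beta(p-2)$, so that $2^J\lambda=\sum_{i,j}\pi_{ij}B^{\,j-i-1}$. The terms with $j>i$ are integers. By (4.2) the other terms sum to at most $1/4$. Hence
$$\|2^J\lambda\|=\frac1B\sum_i\pi_{ii}+\sum_{j<i}\pi_{ij}B^{\,j-i-1}.$$
If there is a return, the first term is at least $1/B$. Otherwise it vanishes, and the second term is at most $1/(4B)$ by (4.2). $\square$

### 4.3. Reading the digit

Minima and averages of affine functions of $\lambda$ are concave in $\lambda$. Comparing such a function with a constant tests only whether $\lambda$ lies in an interval, so it cannot read a middle digit. We avoid this obstacle by first computing $\lambda^2$ and $(1-\lambda)^2$ with (C4).

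For $\lambda\in[0,1]$ and $j\ge0$, define
$$D_j:=\operatorname{dist}(\lambda,\ 2^{1-j}\mathbb Z)^2,\qquad D_j':=\operatorname{dist}(\lambda,\ 2^{-j}+2^{1-j}\mathbb Z)^2 .$$

**Lemma 4.2.** *We have $D_0=\lambda^2$, $D_0'=(1-\lambda)^2$, and*
$$\min(D_j,D_j')=D_{j+1},\qquad \operatorname{avg}(D_j,D_j')=D_{j+1}'+4^{-j-1}.$$

*Proof.* The initial values are clear. The two sets that define $D_j$ and $D'_j$ partition $2^{-j}\mathbb Z$, which gives the first identity.

Choose $t\in2^{-j}\mathbb Z$ with $t\le\lambda\le t+2^{-j}$. One endpoint of this interval belongs to each of the two sets, and is a nearest point of that set to $\lambda$. Therefore
$$\operatorname{avg}(D_j,D_j')=\frac{(\lambda-t)^2+(\lambda-t-2^{-j})^2}{2}=(\lambda-t-2^{-j-1})^2+4^{-j-1}.$$
The midpoint $t+2^{-j-1}$ is a nearest point of $2^{-j-1}+2^{-j}\mathbb Z$ to $\lambda$. This gives the second identity. $\square$

**Lemma 4.3.** *Let $C$ be a linear circuit with $s$ gates and value $\lambda$, and let $J,\beta$ be positive integers. In $O(s+J+\beta)$ time one can construct an averaging circuit whose value $\omega$ is positive and satisfies*
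$$\omega-\tfrac12=2^{-3J-2}\bigl(\|2^J\lambda\|^2-4^{-\beta-1}\bigr).$$

*Proof.* By (C4), the nodes
$$F_0:=C[\mathbf 0,\,C[\mathbf 0,\mathbf 1]],\qquad F_0':=C[\,C[\mathbf 1,\mathbf 0],\,\mathbf 0]$$
have the values $\lambda^2$ and $(1-\lambda)^2$. For $j=0,\dots,J$, add the gates
$$F_{j+1}:=\operatorname{avg}\bigl(\min(F_j,F_j'),\ 2^{-3j-2}\bigr),\qquad F_{j+1}':=\operatorname{avg}\bigl(\operatorname{avg}(F_j,F_j'),\ \mathbf 0\bigr).$$
All the constants $2^{-3j-2}$ come from one chain (C1). Put $\kappa_j:=\sum_{i=1}^j4^{-i}$. Since $2^{-3j-2}=2^{-j}4^{-j-1}$, Lemma 4.2 gives by induction
$$F_j=2^{-j}(D_j+\kappa_j),\qquad F_j'=2^{-j}(D_j'+\kappa_j).$$

Define
$$\theta:=2^{-J-1}\bigl(4^{-J-\beta-1}+\kappa_{J+1}\bigr)\in(0,1).$$
As $\kappa_{J+1}=0.0101\cdots01$ in binary, the $O(J+\beta)$ digits of $1-\theta$ can be written in linear time. Build $1-\theta$ by (C3), and take $\operatorname{avg}(F_{J+1},1-\theta)$ as the output. Its value $\omega$ is positive, and
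$$\omega-\tfrac12=\tfrac12(F_{J+1}-\theta)=2^{-J-2}\bigl(D_{J+1}-4^{-J-\beta-1}\bigr).$$
The claim follows from $D_{J+1}=4^{-J}\|2^J\lambda\|^2$. $\square$

Combining these statements gives a reduction that needs no hypothesis.

**Theorem 4.1.** *From a layered graph $H$ of length $L\ge1$ and size $M$, one can construct in $O(ML\log M)$ time a matrix $A$ with (A3) and the following property. If $H$ has a return, then all rows and columns of $A$ are trivial. Otherwise $A$ is Leontief.*

*Proof.* Apply Lemma 4.1 and then Lemma 4.3. The resulting circuit has value greater than $1/2$ if there is a return, and value in $(0,1/2)$ otherwise. Now use Proposition 4.1(i) and (ii). $\square$

## 5. Complexity

### 5.1. Three nonzero components

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, as it does under SETH. Then for no $\varepsilon>0$ does a randomized word RAM algorithm solve any of the following problems in $O(m^{2-\varepsilon})$ time on matrices with (A3).*

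(a) *Decide whether $A$ is Leontief, given that otherwise all its rows and columns are trivial.*

(b) *Decide whether a given row is trivial, whether a given column is trivial, or whether $Ax=b,\ x\ge0$ is feasible for the all-ones vector $b$.*

(c) *Given a Leontief matrix $A$ and unit vectors $b,c$, decide whether the optimal value of $\mathbf P(A,b,c)$ exceeds $1/2$.*

(d) *Given a square triangular Leontief matrix $A$ and unit vectors $b,c$, output the $O(m)$ binary digits of that optimal value.*

*Proof.* We may assume $\varepsilon\le1$. Fix an integer $r\ge6/\varepsilon$. Given a branching program, construct $H$ by Theorem 3.1.

One call to an algorithm for any of the listed problems tells whether $H$ has a return.

- For (a), use Theorem 4.1.
- For (b), use the same matrix. If it is Leontief, Lemma 2.1 shows that every row and column is nontrivial and that the system is feasible. Otherwise every row and column is trivial, and the system is infeasible.
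- For (c), apply Proposition 4.1(iii) to the circuit in the proof of Theorem 4.1.
- For (d), apply Proposition 4.1(iii) to the linear circuit of Lemma 4.1, and read $\|2^J\lambda\|$ from the digits of $\lambda$. The case $\lambda=0$ is detected in linear time and means that there is no return.

In every case the number of rows and the construction time are at most
$$2^{(1+3/r)N/2}(N+K+W)^{O(1)} .$$
Moreover,
$$(1+3/r)(1-\varepsilon/2)\le(1+\varepsilon/2)(1-\varepsilon/2)=1-\varepsilon^2/4 .$$
An $O(m^{2-\varepsilon})$ time algorithm would therefore decide satisfiability in $2^{(1-\varepsilon^2/4)N}(N+K+W)^{O(1)}$ time, contrary to Assumption 2.1. $\square$

**Remark** An averaging circuit with $m$ gates can be evaluated exactly in $O(m^2)$ time, because every value has at most $m$ binary digits after the point. The exponent is thus tight for our instances. Such a circuit is also an acyclic Markov decision process with fair coin tosses, and its value is the minimum probability of reaching $\mathbf 1$. Under Assumption 2.1, the optimal exponent for comparing this probability with $1/2$ is therefore exactly 2.

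### 5.2. Two nonzero components

Under (A2), products of gains can also have $\Theta(m)$ digits. For bounded components, however, they need not be computed. We use two known results.

- **Baker [4, Theorem 3.1].** For fixed distinct primes $p_1,\dots,p_k$ there is a constant $\rho$ such that $|\sum_ih_i\ln p_i|\ge U^{-\rho}$ whenever $U\ge2$ and $h$ is a nonzero integer vector with $\max_i|h_i|\le U$.
- **Bernstein, Nanongkai and Wulff-Nilsen [7].** In a digraph with $m$ vertices, $n$ edges and integer lengths of absolute value at most $Z\ge2$, a negative cycle or the distances from a given source can be found in $(m+n)(\log m)^{O(1)}\log Z$ expected time.

**Theorem 5.2.** *Fix $\Delta\ge2$. If $A$ satisfies (A2) and its components are integers of absolute value at most $\Delta$, then all its trivial rows and columns can be found in $(m+n)(\log m)^{O(1)}$ expected time.*

*Proof.* Let $p_1,\dots,p_k$ be the primes up to $\Delta$, and write $\gamma_e=\prod_ip_i^{h_{ei}}$. On any cycle, the sums $h_i:=\sum_eh_{ei}$ have absolute value at most $U:=\Delta m$. Choose an integer $Q>kU^{\rho+1}$ with $Q=m^{O(1)}$, and integers $P_i$ with $|P_i-Q\ln p_i|\le1$. Give edge $e$ the length $-\sum_ih_{ei}P_i$.

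The length of a cycle differs from $-Q\sum_ih_i\ln p_i$ by at most $kU<QU^{-\rho}$, and it is zero when $h=0$. By Baker's theorem, the negative cycles are therefore exactly the flow-generating cycles, and the cycles of length zero are exactly the unit-gain cycles.

Run the algorithm of [7] in each strong component. A search from the components that contain a negative cycle gives $R$. In every other component, the distances give nonnegative reduced lengths. An edge of such a component lies on a unit-gain cycle exactly when it belongs to a strong component of the subgraph of edges with reduced length zero. Lemma 2.2 now classifies all rows and columns. $\square$

A *certificate* for row $i$ is a vector $x\ge0$ with $Ax\ge0$ and $(Ax)_i>0$. For column $j$, the last condition is replaced by $x_j>0$. The *size* of a certificate is its number of nonzero components. The fundamental subgraphs used in [15] are supports of certificates. The next theorem shows that the speed of Theorem 5.2 is lost if a nearly smallest one is required.

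**Theorem 5.3.** *Consider matrices with (A2) whose nonzero components are $-1$ and $2$. The smallest size of a certificate for a given nontrivial row or column can be computed in $O(m(m+n))$ time. Under Assumption 2.1, for no $\varepsilon,\eta\in(0,1)$ can it be approximated within a factor $2-\eta$ in $O((m+n)^{2-\varepsilon})$ time.*

Here an approximation is a number between the optimum and $2-\eta$ times the optimum.

*Proof.* All gains equal 2, so every cycle is flow-generating. In the support of a certificate, the tail of each edge is the head of another. Tracing backwards shows that a certificate for row $i$ contains a cycle and a path from that cycle to $i$, with no edge in common. Conversely, any cycle together with a path from it to $i$ supports a certificate. The smallest size is thus
$$\sigma(i)=\min_v\bigl(\operatorname{cyc}(v)+\operatorname{dist}(v,i)\bigr),$$
where $\operatorname{cyc}(v)$ is the least number of edges of a cycle through $v$, and distances count edges.

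For a column $e=(u,v)$, trace backwards from $u$ until a vertex repeats. The subgraph obtained either avoids $e$ or is a cycle through $e$. So the smallest size is the minimum of $\sigma(u)+1$ and the length of a shortest cycle through $e$. Breadth-first search from every vertex gives all these numbers.

For the lower bound, fix an integer $r\ge\max\{6/\varepsilon,\,2/\eta\}$ and construct $H$ by Theorem 3.1. Identify $t_i$ with $s_i$ for each $i$. Every cycle now meets $V_0$ and has length divisible by $L$. A cycle of length $L$ exists exactly when $H$ has a return.

Add a disjoint cycle of length $2L$ and two new vertices $v^*,v^{**}$. Add edges to $v^*$ from all of $V_0$ and from one vertex of the new cycle, and add the edge $e^*:=(v^*,v^{**})$. Give every edge the gain 2.

If the branching program is satisfiable, the smallest certificates for row $v^*$ and column $e^*$ have sizes $L+1$ and $L+2$. Otherwise they have sizes $2L+1$ and $2L+2$. Both ratios are at least $2-2/(L+2)>2-\eta$, so an approximation decides satisfiability. The matrix has $m+n=O(M)$, where $M$ is the size of $H$. The calculation in the proof of Theorem 5.1 now contradicts Assumption 2.1. $\square$

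## 6. Conclusion

For bounded integer components, the triviality tests of [15] can be brought down to nearly linear expected time. Under SETH, neither of two natural strengthenings admits a truly subquadratic algorithm: allowing a third nonzero component per column, or returning a certificate within a constant factor below 2 of the smallest.

Two questions remain open here. First, our decision instances use min gates, so they give no lower bound for deciding whether a sparse *square* matrix is Leontief. Theorem 5.1(d) covers only the computation of the exact value in that case. Second, the quadratic upper bound was shown only for matrices arising from averaging circuits. We do not know whether $m^{2+o(1)}$ time suffices for every matrix with (A3).
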